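# The Linear Case Determines the Optimal Acceleration Exponent of Nonexpansive Hybrid Schemes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mappings of an infinite-dimensional real Hilbert space that are built, by fixed linear combinations, from $m$ proximal, gradient or general nonexpansive steps. The steps are chosen independently, and the resulting mapping is assumed to be nonexpansive for every choice. We determine, up to a factor $K\varepsilon^{-\eta}$ with $\eta>0$ arbitrary, how many evaluations of the whole mapping a deterministic method needs to reach a relative fixed-point residual $\varepsilon$. The answer is given by an explicit integral that involves only the eigenvalues of the linear instances, and $K$ depends only on $m$ and $\eta$. Up to this factor, nonlinear and nonsmooth problems can therefore be accelerated as much as affine ones, uniformly in all step sizes. A viscosity version of the method converges strongly. We apply the result to general systems of variational inequalities with gradient operators and to Douglas–Rachford splitting with one smooth term.

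## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Fix}T$ is the fixed-point set of a mapping $T$. Let $A,B:H\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$. The general system of variational inequalities asks for $x^*,y^*\in C$ with

$$
\langle \lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle \mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C. \tag{1.1}
$$

Ceng, Wang and Yao [1] reduced it to the fixed-point problem for

$$
G=P_C(I-\lambda A)P_C(I-\mu B). \tag{1.2}
$$

Dong, Guo and Su [2] combined $G$ with the resolvent of an equilibrium problem [3] and with an average of countably many nonexpansive mappings, and proved strong convergence of a viscosity iteration. Many other hybrid and splitting schemes are assembled in this way. Their convergence theorems look alike and do not say what the structure of a scheme is worth. We therefore ask: *given a scheme, how fast can the best method find a fixed point from evaluations of the mapping that the scheme defines?*

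For an arbitrary nonexpansive mapping, Halpern's iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ evaluations [4, 5], and this is optimal [6]; see [7, 8] for recent developments. For one convex gradient step the optimal exponent is $1/2$ [9, 10]. For affine mappings, polynomial acceleration is governed by the spectrum [11]. Spectral arguments have been used in this way for smooth games [12] and for alternating projections [13].

There are good reasons to doubt that the spectrum also governs nonlinear problems. The heavy-ball method tuned for quadratics can fail to converge on strongly convex functions [14]. Bregman gradient methods cannot be accelerated in general [15], although their quadratic instances can. Moreover, there may be no objective function to work with: cycles of three or more projections have no variational characterization [16].

In this paper we show that, for nonexpansive schemes with finitely many independent blocks (Definition 2.2), the spectrum nevertheless gives the right exponent. Let $\Sigma$ be the set of eigenvalues of $I-T$ over all finite-dimensional linear instances $T$ of the scheme. Put

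$$
\vartheta(t)=\max\{|\arg a|:a\in\Sigma,\ |a|=t\},\qquad
\gamma(t)=\frac{\pi}{2(\pi-\vartheta(t))},\qquad
\Phi(\varepsilon)=\exp\int_\varepsilon^1\gamma(t)\frac{dt}{t}, \tag{1.3}
$$

with $\gamma(t)=0$ when $\Sigma$ has no point of modulus $t$. Theorem 3.1 states that every deterministic method needs at least $c_0\Phi(\varepsilon)-1$ evaluations, even on affine instances. It also states that a method with predetermined coefficients needs at most $K(m,\eta)\varepsilon^{-\eta}\Phi(\varepsilon)$ evaluations on all instances. To our knowledge, no such general principle has been published.

We work out two cases. If $A$ and $B$ are gradients, the exponent $1$ for (1.2) drops to an explicit number, equal to $2/3$ when $\lambda=\alpha$ and $\mu=\beta$. For Douglas–Rachford splitting with one smooth term, we obtain the complexity over a wide range of step sizes at once. The closest earlier results on the latter assume a quadratic term [17, 18].

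The proof uses the multipliers of Zames and Falb [19] and the homotopy argument of Megretski and Rantzer [20]; see [14, 21] for their use in optimization. Our multiplier inequality resembles the scalings of [22], Lemma 2.5 is a duality argument of the kind used in [23], and the lower bound combines Nemirovsky's resisting oracle [10] with Carleman's method [24]. The main new step is Lemma 2.7: in a nonexpansive scheme, the absence of eigenvalues already produces uniformly bounded multipliers. We then show that these can be kept almost constant outside boundedly many scales, which makes them valid for nonlinear blocks.

## 2. Preliminaries

By Moreau's theorem [25], the nonexpansive mappings that are gradients are exactly the mappings $2\operatorname{prox}_\psi-I$ with $\psi$ proper, convex and lower semicontinuous. The linear ones are the self-adjoint operators of norm at most one.

**Remark 2.1.** Projections and resolvents of equilibrium problems [3] have the form $(I+R)/2$ with $R$ nonexpansive. Likewise, $I-\lambda A=(1-\theta)I+\theta R$ with $\theta=\lambda/(2\alpha)$ and $R=I-2\alpha A$ nonexpansive. The mapping $R$ is a gradient for a projection, for a bifunction $\psi(y)-\psi(x)$, and for a gradient operator $A$.

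**Definition 2.2.** A *scheme with $m$ blocks* consists of real numbers $c_{ji}$, $0\le i<j\le m+1$, and a set $\mathcal P\subset\{1,\dots,m\}$. For each $j\le m$, some $c_{ji}$ is assumed to be nonzero. An *instance* on a real Hilbert space is a mapping $T$ given by

$$
y_0=x,\qquad v_j=\sum_{i<j}c_{ji}y_i\ \ (1\le j\le m+1),\qquad y_j=R_jv_j\ \ (1\le j\le m),\qquad Tx=v_{m+1}. \tag{2.1}
$$

Here the $R_j$ are arbitrary nonexpansive mappings, subject only to $R_j$ being a gradient for $j\in\mathcal P$. The instance is *linear* or *affine* if all $R_j$ are. The scheme is *nonexpansive* if all its instances are.

Fix a nonexpansive scheme. Then $\Sigma\subset\{|a-1|\le1\}$, so $\gamma$ takes values in $\{0\}\cup[1/2,1]$. For an instance $T$, write $D=I-T$ and $J_t=(I+D/t)^{-1}$, $t>0$.

**Lemma 2.3** (see [26]). *The mapping $D$ is monotone and $2$-Lipschitz. The mapping $J_t$ is everywhere defined and firmly nonexpansive, and*

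$$
J_tz=J_s\big(\tfrac ts z+(1-\tfrac ts)J_tz\big).
$$

*If $\operatorname{Fix}T\ne\emptyset$, then $\|z-J_tz\|\le\operatorname{dist}(z,\operatorname{Fix}T)$, and $J_tz\to P_{\operatorname{Fix}T}z$ strongly as $t\downarrow0$.*

**Lemma 2.4** (Tarski–Seidenberg; see [27]). *A subset of $\mathbb R$ defined by a first-order formula in polynomial inequalities is a finite union of intervals, possibly degenerate. Their number is bounded in terms of the formula, independently of the values of its real parameters.*

A *state* is any tuple $(y_0,\dots,y_m)$ of vectors in a complex Hilbert space; no relations $y_j=R_jv_j$ are imposed. Inner products are linear in the first variable. Define $v_j$ by (2.1) and set

$$
u=y_0,\quad w=u-v_{m+1},\quad p_j=\tfrac12(v_j+y_j),\quad g_j=v_j-y_j,
$$

$$
s_j=\langle p_j,g_j\rangle=\tfrac12\big(\|v_j\|^2-\|y_j\|^2\big)+i\operatorname{Im}\langle y_j,v_j\rangle .
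$$

All our conditions on a state depend only on its Gram matrix, so it is enough to test them in $\mathbb C^{m+1}$.

We use the following elementary fact. If $\|y\|\le\|v\|$, then a linear operator of norm at most one sends $v$ to $y$. If also $\langle y,v\rangle$ is real, the operator can be taken self-adjoint, as a multiple of a reflection.

**Lemma 2.5.** *After deleting and rescaling blocks, without changing the instances, every state satisfies*

$$
\sum_j\operatorname{Re}s_j\le\operatorname{Re}\langle u,w\rangle. \tag{2.2}
$$

*Proof.* For real vectors, the inequalities $\|y_j\|\le\|v_j\|$, $1\le j\le m$, imply $\|v_{m+1}\|\le\|u\|$, because such vectors come from a linear instance. After squaring, all these inequalities are linear in the Gram matrix. The hypotheses hold strictly for orthogonal nonzero $y_0,\dots,y_m$ with rapidly decreasing norms. Lagrange duality therefore gives $d_j\ge0$ such that

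$$
\|v_{m+1}\|^2+\sum_jd_j\|v_j\|^2\le\|u\|^2+\sum_jd_j\|y_j\|^2
$$

for all real vectors, and hence for all complex ones.

If $d_j=0$, then $y_j$ occurs neither in $v_{m+1}$ nor in any $v_i$ with $d_i>0$. Delete these blocks. In the others, multiply $v_j$ and $y_j$ by $\sqrt{d_j}$, which preserves the admissible classes of $R_j$. Now $2\sum\operatorname{Re}s_j\le\|u\|^2-\|u-w\|^2$, and (2.2) follows. ∎

We assume (2.2) from now on.

**Lemma 2.6.** *A number $a$ belongs to $\Sigma$ if and only if some state has $u\neq0$, $w=au$, $\operatorname{Re}s_j\ge0$ for all $j$, and $\operatorname{Im}s_j=0$ for $j\in\mathcal P$. The set $\Sigma$ is compact, connected and symmetric about the real axis.*

*Proof.* An eigenvector of a complexified linear instance gives such a state. Conversely, such a state in $\mathbb C^{m+1}$ is realized by complex matrices $R_j$ of norm at most one, Hermitian for $j\in\mathcal P$. Regarded as real operators, they form an instance for which $D$ has the eigenvalues $a$ and $\bar a$.

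Thus $\Sigma$ is the set of eigenvalues of a compact family of matrices. Replacing each $R_j$ by $\sigma R_j$, $0\le\sigma\le1$, joins every eigenvalue to $1-c_{m+1,0}$ within $\Sigma$. ∎

Let $K_0\ge1$ and $a\ne0$. We call $M\in\mathbb C^m$ a *$K_0$-multiplier at $a$* if $\operatorname{Re}M_j\ge1$ and $|M_j|\le K_0$ for all $j$, if $M_j$ is real for $j\notin\mathcal P$, and if every state satisfies

$$
\sum_j\operatorname{Re}(M_js_j)\le\frac{K_0}{|a|}\|w-au\|^2-\frac{|a|}2\|u\|^2. \tag{2.3}
$$

These vectors form a convex set. By (2.2) and Young's inequality, it contains $\mathbf 1=(1,\dots,1)$ when $|\arg(-a)|\le\pi/6$.

**Lemma 2.7.** *For every $\nu>0$ there are $K_0\ge1$ and $\rho>0$, depending only on $m$ and $\nu$, with the following property. If $a\neq0$ and $\operatorname{dist}(a,\Sigma)\ge\nu|a|$, then a single vector is a $K_0$-multiplier at all $a'$ with $|a'-a|\le\rho|a|$.*

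*Proof.* Put $t=|a|$. Define the defect of a state by $\Delta=\sum_j\Delta_j$, where

$$
\Delta_j=|s_j|-\operatorname{Re}s_j\quad(j\in\mathcal P),\qquad \Delta_j=|\operatorname{Re}s_j|-\operatorname{Re}s_j\quad(j\notin\mathcal P).
$$

We first prove that, with $K=K(m,\nu)$,

$$
t\|u\|^2\le K\big(t^{-1}\|w-au\|^2+\Delta\big). \tag{2.4}
$$

By density, we may take a state in $\mathbb C^{m+1}$ with all $\operatorname{Re}s_j\ne0$.

For $j\in\mathcal P$, put $\sigma=\bar s_j/|s_j|$ and $\tilde g=\bar\sigma g_j$, so that $\langle p_j,\tilde g\rangle=|s_j|$. The positive semidefinite operator $B_j=|s_j|^{-1}\langle\cdot,\tilde g\rangle\tilde g$ satisfies $g_j=\sigma B_jp_j$. Since $\operatorname{Re}\langle x,B_jy\rangle\ge-\frac14\langle B_j(x-y),x-y\rangle$, we get

$$
\operatorname{Re}\langle p_j-p,\,g_j-B_jp\rangle\ge-\tfrac14|1-\sigma|^2|s_j|=-\tfrac12\Delta_j\qquad\forall p. \tag{2.5}
$$

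For $j\notin\mathcal P$, choose a real $\tau$ with $\langle p_j,g_j-i\tau p_j\rangle=\operatorname{Re}s_j$. Apply the same construction to the pair $(p_j,g_j-i\tau p_j)$, and add $i\tau I$ to the resulting operator. The lower bound $-\Delta_j/2$ in (2.5) holds again.

The operators $R_j=(2I+B_j)^{-1}(2I-B_j)$ define a linear instance whose blocks satisfy $g=B_jp$. Let $D$ be its displacement, and solve $(D+t)\tilde u=w+tu$. Apply (2.2) to the difference between the given state and the state generated by $\tilde u$. By (2.5),

$$
-\tfrac12\Delta\le\operatorname{Re}\langle u-\tilde u,w-D\tilde u\rangle=-t\|u-\tilde u\|^2. \tag{2.6}
$$

The matrix $(D-a)(D+t)^{-1}$ has order $m+1$ and norm at most $3$. Its eigenvalues have modulus at least $\nu/(\nu+2)$. Comparing its determinant with its singular values shows that the least singular value is at least some $c=c(m,\nu)>0$. Hence

$$
ct\|\tilde u\|\le\|(D-a)\tilde u\|=\|w-au+(t+a)(u-\tilde u)\|.
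$$

Together with (2.6), this proves (2.4).

Now $\Delta$ is the maximum of $-\sum\operatorname{Re}(N_js_j)$ over the compact convex set of vectors $N$ with $|N_j-1|\le1$ and with $N_j$ real for $j\notin\mathcal P$. Apply the minimax theorem to this set and to the Gram matrices of trace one. It gives a single $N$ such that every state satisfies

$$
K\sum_j\operatorname{Re}(N_js_j)\le Kt^{-1}\|w-au\|^2-t\|u\|^2.
$$

Also, (2.2) gives $\sum\operatorname{Re}s_j\le2t\|u\|^2+t^{-1}\|w-au\|^2$. Thus $M=4KN+\mathbf 1$ satisfies

$$
\sum_j\operatorname{Re}(M_js_j)\le(4K+1)t^{-1}\|w-au\|^2-2t\|u\|^2.
$$

Finally, use $\|w-au\|^2\le2\|w-a'u\|^2+2\rho^2t^2\|u\|^2$ and take $\rho$ small. ∎

For $p\in\ell^2(\mathbb Z;H)$, write $\hat p(\omega)=\sum_np_ne^{in\omega}$. Put $W(\omega)=\omega-\omega^2/(2\pi)$ on $[0,\pi]$.

**Lemma 2.8.** *For every $K_0\geq 1$ there is $\tau_0\in(0,1)$ with the following property. Let $\Psi\in C^3[0,\pi]$ be equal to $1$ near $0$ and on $[\tau_0,\pi]$, and suppose that*

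$$
\operatorname{Re}\Psi\ge1,\qquad|\Psi|\le K_0,\qquad|\Psi^{(i)}(\omega)|\le\tau_0\omega^{-i}\quad(i=1,2,3).
$$

*Let $p,g\in\ell^2(\mathbb Z;H)$ satisfy one of the following conditions:*

1. *$g_n\in\partial\psi(p_n)$ for all $n$, where $\psi$ is convex and $\psi\ge\psi(0)=0$;*
2. *$\Psi$ is real and $\langle p_n-p_k,g_n-g_k\rangle\ge0$ for all $n,k$.*

*Then $\operatorname{Re}\int_0^\pi W\Psi\langle\hat p,\hat g\rangle\,d\omega\ge0$.*

*Proof.* Extend $W\Psi$ to $[-\pi,\pi]$ by conjugate symmetry, and let $d_k$ be its Fourier coefficients, which are real. The function $Y=W(\Psi-1)$ vanishes near $0$ and on $[\tau_0,\pi]$. With constants depending only on $K_0$,

$$
Y'=\Psi-1+O(\tau_0),\qquad Y''=O(\tau_0/\omega),\qquad Y'''=O(\tau_0/\omega^2).
$$

For $k\neq0$ we have $\int_0^\pi W\cos k\omega\,d\omega=-k^{-2}$. Two integrations by parts therefore give

$$
-\pi k^2d_k=1+\operatorname{Re}\int_0^\pi Y''e^{-ik\omega}d\omega .
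$$

The integral over $[0,1/|k|]$ is $Y'(1/|k|)+O(\tau_0)$, because $|e^{-ik\omega}-1|\le|k|\omega$. The remaining integral is $O(\tau_0)$ after one more integration by parts. Hence

$$
-\pi k^2d_k=\operatorname{Re}\Psi(1/|k|)+O(\tau_0)>0
$$

when $\tau_0$ is small. The Fourier series converges absolutely and vanishes at $0$, so $W\Psi=\sum_{k\ne0}|d_k|(1-e^{ik\omega})$. By Parseval's identity, the quantity to be estimated is

$$
\pi\sum_{k\ne0}|d_k|\sum_n\langle p_n-p_{n-k},g_n\rangle .
$$

In case 1, the sequence $\psi(p_n)$ is summable, since $0\le\psi(p_n)\le\langle p_n,g_n\rangle$. Each inner sum is then at least $\sum_n(\psi(p_n)-\psi(p_{n-k}))=0$. In case 2 we have $d_k=d_{-k}$, and the inner sums for $k$ and $-k$ add up to $\sum_n\langle p_n-p_{n-k},g_n-g_{n-k}\rangle\ge0$. ∎

## 3. Main Results

Consider deterministic methods that know the scheme, receive $x_0\in H$, and evaluate an unknown instance $T$ at adaptively chosen points of $H$. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which such a method can guarantee an output $x$ satisfying

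$$
\|x-Tx\|\le\varepsilon\operatorname{dist}(x_0,\operatorname{Fix}T)
$$

for all instances that have a fixed point. Define $\mathcal N_{\rm aff}(\varepsilon)$ in the same way for affine instances. A method is *linear* if its queries and output are linear combinations, with predetermined coefficients, of its inputs and of earlier values of $T$.

**Theorem 3.1.** *There is an absolute constant $c_0>0$, and for all $m\ge1$ and $\eta>0$ there is a constant $K(m,\eta)$, such that every nonexpansive scheme with at most $m$ blocks satisfies*

$$
c_0\Phi(\varepsilon)-1\le\mathcal N_{\rm aff}(\varepsilon)\le\mathcal N(\varepsilon)\le K(m,\eta)\,\varepsilon^{-\eta}\,\Phi(\varepsilon),\qquad0<\varepsilon<1. \tag{3.1}
$$

*The upper bound is achieved by a linear method. For each fixed scheme, the limit $\gamma(0+)$ exists, and both $1+\mathcal N(\varepsilon)$ and $1+\mathcal N_{\rm aff}(\varepsilon)$ are $\varepsilon^{-\gamma(0+)+o(1)}$ as $\varepsilon\downarrow0$.*

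*Proof.* Steps 1 and 2 give the lower bound, and Steps 3–7 give the upper bound.

**Step 1. A method yields a polynomial.** If $c_{m+1,j}=0$ for all $j\ge1$, then $\Sigma$ is a point, $\Phi=1$, and the lower bound is trivial. Assume otherwise, and suppose that a method succeeds on affine instances with $n$ evaluations. We claim that there is a complex polynomial $q$ with

$$
\deg q\le n,\qquad q(0)=1,\qquad|aq(a)|\le2\varepsilon\quad(a\in\Sigma). \tag{3.2}
$$

Suppose not. The Hahn–Banach theorem in $C(\Sigma)$, followed by the Cauchy–Schwarz inequality, gives a probability measure on $\Sigma$ for which $\int|aq(a)|^2\ge4\varepsilon^2$ whenever $\deg q\le n$ and $q(0)=1$. Only finitely many moments are involved, so by Carathéodory's theorem we may take the measure finitely supported.

Take the direct sum of complex linear instances having these eigenvalues, and weight unit eigenvectors by the square roots of the masses. Regarding the space as real, we obtain a linear instance with displacement $D_0$ on a finite-dimensional space $E$, and a unit vector $u\in E$, such that

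$$
\|D_0q(D_0)u\|\ge2\varepsilon
$$

for all real $q$ of this kind.

For a linear isometry $U:E\to H$, use the blocks $UR_jU^*$. Since some $c_{m+1,j}$ with $j\ge1$ is nonzero, we can add constant vectors to the blocks so that $Uu$ is a fixed point. The resulting affine instance has

$$
Dx=UD_0(U^*x-u)+(1-c_{m+1,0})(x-UU^*x).
$$

Put $E_0=\{0\}$ and $E_i=\operatorname{span}\{D_0u,\dots,D_0^iu\}$, and run the method from $0$. After its $i$th query $x_i$, define $U$ on $E_i\ominus E_{i-1}$ with range orthogonal to $UE_{i-1}$ and to $x_1,\dots,x_i$. After the output $x_{n+1}$, define $U$ on $E\ominus E_n$ in the same way.

Then $U^*x_i\in E_{i-1}$, and the $i$th answer depends only on $U|_{E_i}$, so the construction is consistent. Finally, $u-U^*x_{n+1}=q(D_0)u$ for an admissible $q$. Thus $\|Dx_{n+1}\|\ge2\varepsilon$, although $\operatorname{dist}(0,\operatorname{Fix}T)\le1$. This contradiction proves (3.2).

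**Step 2. The degree is large.** Since $\Sigma$ is connected, the set of $x\in[\log6\varepsilon,0]$ with $\gamma(e^x)>0$ is an interval $[x_-,x_+]$. If it is empty or shorter than $1$, then $\Phi(\varepsilon)\le6e$ and there is nothing to prove. Otherwise put

$$
P(a)=\frac{aq(a)}{2\varepsilon},\qquad v(x,\theta)=\log^+|P(e^{x+i\theta})|,\qquad V(x)=\int_0^{2\pi}v^2\,d\theta .
$$

The function $v^2$ has a locally Lipschitz gradient, and its Laplacian is $2|\nabla v|^2$ almost everywhere. Hence $V''=2\int(v_x^2+v_\theta^2)\,d\theta$ almost everywhere.

If the circle $|a|=e^x$ meets $\Sigma$, then $v$ vanishes at $\theta=\pm\vartheta(e^x)$. These points cut the circle into arcs of angle at most $\pi/\gamma(e^x)$. Wirtinger's inequality gives $\int v_\theta^2\ge\gamma(e^x)^2V$, which is trivially true for the other circles as well. Consequently,

$$
V''\ge2\gamma(e^x)^2V,\qquad V''\ge2\gamma(e^x)V'.
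$$

Moreover, $V'\ge0$, since $V$ is convex and vanishes near $-\infty$.

Jensen's formula gives $V(x)\ge2\pi$ for $x\ge\log6\varepsilon$. The first inequality therefore yields $V'(x_-+1)\ge\pi$. The second then yields

$$
\pi\Big(\frac{\Phi(\varepsilon)}{6e}\Big)^2\le V'(x_+)\le V(x_++1). \tag{3.3}
$$

Write $P(a)=c\prod_i(a-a_i)$, with at most $n+1$ factors, and put $R=e^{x_+}$. Every circle of radius $\sigma\in[R/2,R]$ meets $\Sigma$, so $|c|\prod_i\big|\sigma-|a_i|\big|\le1$. The mean over these $\sigma$ of $\log\big((eR+d)/|\sigma-d|\big)$ is bounded by an absolute constant, uniformly in $d\ge0$. Thus $\log|P|\le O(n+1)$ on $|a|=eR$, and $V(x_++1)=O((n+1)^2)$. With (3.3), this proves the lower bound.

**Step 3. Multipliers that hardly depend on the scale.** Fix an integer $\ell\ge2$, and take $K_0,\rho$ from Lemma 2.7 with $\nu=1/(2\ell)$. We claim that there are $K_1,\rho_0>0$, depending only on $m$ and $\ell$, with the following property.

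For each $\tau>0$, the set $(0,1]$ splits into a number of intervals bounded in terms of $m,\ell,\tau$. Each interval $\mathcal I$ carries a number $r\in[1/2,\ell]$ with

$$
1/r\le\gamma(t)+2/\ell\qquad(t\in\mathcal I), \tag{3.4}
$$

and a smooth function $M(x,\varphi)$, defined for $[e^{x-2},e^{x+2}]\subset\mathcal I$ and $0\le\varphi\le r\pi/2$, such that:

- (a) $M(x,\varphi)$ is a $K_0$-multiplier at $-e^{x-i\varphi}$, and it equals $\mathbf 1$ for $\varphi\le\rho_0$;
- (b) its partial derivatives of order at most three are bounded by $K_1$, and those involving $x$ are bounded by $K_1\tau$.

To see this, define $r$ by $1/r=(\lceil\ell\gamma(t)\rceil+1)/\ell$. By Lemma 2.6, each condition $\gamma(t)\le c$ is given by a first-order formula whose parameters are the coefficients of the scheme and a constant depending on $c$. By Lemma 2.4, we may split $(0,1]$ into boundedly many intervals on which $r$ is constant. Then (3.4) holds.

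Suppose that $[t/2,2t]$ lies in one of these intervals. A point $a\in\Sigma$ with $|a|\in[t/2,2t]$ makes an angle of at least

$$
\frac{\pi}{2\gamma(|a|)}\ge\frac{r\pi}2+\frac\pi{4\ell}
$$

with the negative real axis. It follows that $\operatorname{dist}(-te^{-i\varphi},\Sigma)\ge t/(2\ell)$ for $0\le\varphi\le r\pi/2$. This includes the case in which there is no such point $a$. Hence Lemma 2.7 applies at $-te^{-i\varphi}$.

For each of the finitely many values of $r$, choose $h\le\min\{\rho/4,\pi/12\}$ such that $r\pi/(2h)$ is an integer. Choose also a finite $\tau$-net in $\{M:|M_j|\le K_0\}$. For each net point $N$ and each integer $0\le k\le r\pi/(2h)$, consider the following property of $t$:

> Some vector within distance $\tau$ of $N$ is a $K_0$-multiplier throughout the disc with center $-te^{-ikh}$ and radius $\rho t$.

This is a first-order property. By Lemma 2.4, we can refine the partition, keeping its size bounded, so that each of these properties is either true or false throughout each interval $\mathcal I$.

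If $\mathcal I$ contains no interval $[t/2,2t]$, there is nothing to construct. Otherwise, for each $k$, the property holds at one point of $\mathcal I$ with some net point $N^k$, and so it holds on all of $\mathcal I$. Select corresponding vectors $M^{k,l}$ at the points $t=e^{lh}\in\mathcal I$, $l\in\mathbb Z$. For $k=0,1$, use $M^{k,l}=N^k=\mathbf 1$ instead.

Take $0\le\Xi\in C_c^\infty(-1,1)$ with $\sum_l\Xi(x-l)=1$, and put

$$
M(x,\varphi)=\sum_{k,l}\Xi(\varphi/h-k)\,\Xi(x/h-l)\,M^{k,l}.
$$

Property (a) follows from convexity. In a derivative involving $x$, we may replace $M^{k,l}$ by $M^{k,l}-N^k$. This gives (b).

**Step 4. A memory kernel and its energy inequality.** Let $\tau\le1/\ell$, and let $t\le S$ satisfy $[e^{-3}t,e^3S]\subset\mathcal I$. For $0<b\le\tau$, define

$$
\kappa(x)=\min\big\{r,\ \tau\operatorname{dist}(x,\mathbb R\setminus[\log b,\log\tau])\big\},
$$$$
\zeta(\xi)=t\exp\int\frac{(1-\xi)\,\kappa(x)}{1-\xi+e^x(1+\xi)}\,dx=\sum_{k\ge0}\zeta_k\xi^k. \tag{3.5}
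$$

This function is analytic near the closed unit disc and has real coefficients. We have $\zeta(1)=t$, and by continuity we can choose $b$ so that $\zeta(0)=S$. Then $0\le\int\kappa-\log(S/t)\le r\tau\le1$.

For $0<\omega<\pi$, put $y=\log\tan(\omega/2)$. Then $\zeta(e^{i\omega})=e^{X-i\varphi}$, where

$$
X=\log t+\int\frac{\kappa(x)\,dx}{1+e^{2(x-y)}},\qquad\varphi=\int\frac{\kappa(x)\,dx}{2\cosh(x-y)}.
$$

Thus $t\le|\zeta|\le eS$ and $0\le\varphi\le\min\{r\pi/2,\,2r\tau/\omega\}$, and $\varphi\to0$ as $\omega\to0$. The first three $y$-derivatives of $X$ are $O(r)$. Those of $\varphi$ are $O(\tau)$, because $\kappa$ is $\tau$-Lipschitz.

Set $\Psi_j(\omega)=M_j(X,\varphi)$. In a derivative of $\Psi_j$, every term contains an $x$-derivative of $M_j$ or a derivative of $\varphi$. By (a) and (b), the function $\Psi_j$ therefore satisfies the hypotheses of Lemma 2.8 once $\tau$ is small in terms of $m$ and $\ell$. Fix such a $\tau$.

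From now on, $K$ denotes constants depending only on $m$ and $\ell$. Since $\int\kappa\ge r(\log(\tau/b)-2r/\tau)$, we have

$$
1/b\le K(S/t)^{1/r}. \tag{3.6}
$$

Take any instance, any $\bar x\in H$ and any $(u_n)\in\ell^2(\mathbb Z;H)$. Put

$$
w_n=D(\bar x+u_n)-D\bar x,\qquad F_n=\sum_{k\geq0}\zeta_ku_{n-k}+w_n. \tag{3.7}
$$

Subtract the internal vectors of (2.1) at $\bar x$ from those at $\bar x+u_n$. The differences are square summable, and their Fourier transforms form a state for almost every $\omega$.

For $j\notin\mathcal P$, the sequences $(p_{j,n},g_{j,n})$ satisfy condition 2 of Lemma 2.8. For $j\in\mathcal P$ they satisfy condition 1. Indeed, $R_j=2\operatorname{prox}_\psi-I$ means that $g_j\in\partial(2\psi)(p_j)$, and we may translate $2\psi$ and subtract its supporting affine function at the base point.

Multiply (2.3), with $a=-\zeta(e^{i\omega})$, by $W$ and integrate. The left side is nonnegative by Lemma 2.8, so

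$$
\int_0^\pi W|\zeta|\,\|\hat u\|^2\,d\omega\le2K_0\int_0^\pi\frac W{|\zeta|}\|\hat F\|^2\,d\omega. \tag{3.8}
$$

**Step 5. Square-summable forcing gives a square-summable solution.** Consider sequences that vanish for $n<0$. Given $F$, equation (3.7) determines the $u_n$ successively, by means of $J_S$. We show that $F\in\ell^2$ implies $u\in\ell^2$.

For $\sigma\in[0,1]$, let $\zeta^{(\sigma)}$ be defined by (3.5) with $\sigma\kappa$ in place of $\kappa$, and let $F^{(\sigma)}$ be the corresponding expression (3.7). The proof of (3.8) applies to each $\sigma$. For $u\in\ell^2$, monotonicity of $D$ also gives

$$
\int_0^\pi\operatorname{Re}\zeta^{(\sigma)}\|\hat u\|^2\le\int_0^\pi\|\hat u\|\,\|\hat F^{(\sigma)}\|.
$$

Near $\omega=0$ we have $\operatorname{Re}\zeta^{(\sigma)}\ge t/2$, uniformly in $\sigma$, and (3.8) controls the remaining frequencies. Hence there is $\Gamma\ge1/t$, independent of $\sigma$ and $u$, such that

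$$
\|u\|_{\ell^2}\le\Gamma\|F^{(\sigma)}\|_{\ell^2}\qquad(u\in\ell^2). \tag{3.9}
$$

Call $\sigma$ *good* if $\|u\|_{\ell^2[0,n]}\le\Gamma\|F^{(\sigma)}\|_{\ell^2[0,n]}$ for all $n$ and all sequences $u$. By monotonicity, $0$ is good.

Suppose that $\sigma$ is good and that $|\zeta^{(\sigma')}-\zeta^{(\sigma)}|\le1/(2\Gamma)$ on the unit circle. Since the convolutions are causal, the truncated inequality holds for $\sigma'$ with constant $2\Gamma$. Given $u_0,\dots,u_n$, continue the sequence by requiring $F^{(\sigma')}_k=0$ for $k>n$. The continuation is then square summable, and (3.9) shows that $\sigma'$ is good. Finitely many such steps reach $\sigma=1$, which proves the assertion.

**Step 6. Passing from the scale $S$ to the scale $t$.** Let $Q(t)$ be the least positive integer such that, on every instance, a linear method with at most $Q(t)$ evaluations turns any $x,z\in H$ into a point $x'$ with

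$$
\|x'-J_tz\|\le\tfrac12\|x-J_tz\|.
$$

The choice $x'=(z+Tx)/2$ shows that $Q(1)=1$.

Let $t\le s\le1$ and $d=\|x-J_tz\|$. By Lemma 2.3, the point $y=J_s(\frac tsz+(1-\frac ts)x)$ satisfies

$$
\|y-J_tz\|\le(1-t/s)d,\qquad\|t(z-y)-Dy\|=(s-t)\|x-y\|\le2sd. \tag{3.10}
$$

Starting from $x$, we can approximate $y$ within $2^{1-i}d$ using $iQ(s)$ evaluations. Repeating this step a bounded number of times gives

$$
Q(t)\le KQ(s)\qquad\text{if }1\le s/t\le e^8. \tag{3.11}
$$

Now let $t\ge\varepsilon$ and $S$ be as in Step 4, let $t\le s\le S$, and put $\Lambda=\log(4/\varepsilon)$. We claim that

$$
Q(t)\le K\Lambda Q(s)+K\Lambda^2(s/t)^2(S/t)^{1/r}Q(S). \tag{3.12}
$$

By (3.10), at most $K\Lambda Q(s)$ evaluations produce a point $\bar x$ for which

$$
F_*=t(z-\bar x)-D\bar x\quad\text{satisfies}\quad E:=\|F_*\|/t\le3(s/t)d.
$$

Put $u_*=J_tz-\bar x$. The mapping $u\mapsto D(\bar x+u)-D\bar x+tu$ is $t$-strongly monotone, and it sends $0$ to $0$ and $u_*$ to $F_*$. In particular, $\|u_*\|\le E$.

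All nonconstant Taylor coefficients of $-(1-\xi)/(1-\xi+e^x(1+\xi))$ are positive when $x<0$. Hence $t/\zeta(\xi)=\sum h_k\xi^k$ is a probability generating function. Its mean is $\frac12\int\kappa(x)e^{-x}dx\le r/(2b)$. It follows that, on the unit circle,

$$
|\zeta-t|\le(r/b)\,W|\zeta|. \tag{3.13}
$$

For an integer $L\ge K/b$, put $\chi=h*\mathbf 1_{[0,L)}$. Then

$$
0\le\chi_n\le1,\qquad\sum_n\chi_n=L,\qquad\sum_n|\chi_n-\mathbf 1_{[0,L)}(n)|\le r/b.
$$

Also $|\hat\chi|\le(t/|\zeta|)\min\{L,\pi/\omega\}$ and $|\zeta|\ge t$, so

$$
\int_0^\pi W|\zeta|\,|\hat\chi|^2\le Kt\log2L. \tag{3.14}
$$

For $0\le n<L$, the method computes

$$
\bar x+u_n\approx J_S\Big(\bar x+\frac1S\Big[D\bar x+\chi_nF_*-\sum_{k=1}^n\zeta_ku_{n-k}\Big]\Big). \tag{3.15}
$$

Each resolvent is approximated by $i\ge1$ halving steps started at $\bar x$. The error in $u_n$ is then at most $2^{1-i}\|u_n\|$. Since $SI+D$ is $3$-Lipschitz, taking $i=\lceil\log_2(6L/t)\rceil$ makes (3.7) hold with

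$$
F_n=\chi_nF_*+\delta_n,\qquad\|\delta_n\|\le(t/L)\|u_n\|.
$$

For the analysis only, continue (3.15) exactly for $n\ge L$. By Step 5, $u\in\ell^2$.

Apply strong monotonicity to the pair $u_n,u_*$ with weight $\chi_n$, and to the pair $u_n,0$ with weight $1-\chi_n$. With $\tilde u_n=u_n-\chi_nu_*$, summation over $n$ gives

$$
t\|\tilde u\|_{\ell^2}^2\le\big\langle\delta-(\zeta*u-tu),\tilde u\big\rangle_{\ell^2}+\langle F_*,u_*\rangle\sum_n\chi_n(1-\chi_n).
$$

The last term is at most $rtE^2/b$. By (3.13), followed by (3.8) and (3.14),

$$
|\langle\zeta*u-tu,\tilde u\rangle_{\ell^2}|\le\frac Kb\int_0^\pi W|\zeta|\big(\|\hat u\|^2+E^2|\hat\chi|^2\big)\le\frac Kb\Big(tE^2\log2L+\frac{\|\delta\|_{\ell^2}^2}t\Big).
$$

Furthermore, $\|\delta\|_{\ell^2}\le(t/L)(\|\tilde u\|_{\ell^2}+\sqrt L\,E)$. For $L\ge K/b$ with $K$ large enough, the terms containing $\delta$ can be absorbed. We obtain

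$$
\|\tilde u\|_{\ell^2}^2\le KE^2b^{-1}\log2L.
$$

The method outputs $x'=\bar x+\big(\sum_{n<L}u_n\big)\big/\sum_{n<L}\chi_n$. The denominator is at least $L/2$, so

$$
\|x'-J_tz\|^2\le K\Big(\frac st\Big)^2\frac{\log2L}{bL}\,d^2.
$$

By (3.6), the right side is at most $d^2/4$ when $L$ is a sufficiently large constant multiple of $\Lambda(s/t)^2/b$. In that case $i\le K\Lambda$, and (3.12) follows.

**Step 7. Counting evaluations.** Apply (3.12) successively at the scales $t_k=S(t/S)^{k/\ell}$, $1\le k\le\ell$, with $s=t_{k-1}$. Using (3.4), we get

$$
Q(t)\le K\Lambda^{\ell+1}(S/t)^{1/r+2/\ell}Q(S)\le K\Lambda^{\ell+1}(S/t)^{4/\ell}\frac{\Phi(t)}{\Phi(S)}Q(S).
$$

Intersect the intervals of Step 3 with $[\varepsilon,1]$. On those whose endpoint ratio is at most $e^8$, use (3.11). On the others, use (3.11) for a factor $e^4$ at each end, and the last estimate in between. There are at most $K$ intervals, so

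$$
Q(\varepsilon)\le K\Lambda^K\varepsilon^{-4/\ell}\Phi(\varepsilon). \tag{3.16}
$$

Let $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$. By Lemma 2.3, the point $J_{\varepsilon/2}x_0$ has residual at most $\varepsilon R/2$. It can be approximated within $\varepsilon R/4$ using $O(\Lambda)Q(\varepsilon/2)$ evaluations, and the approximation has residual at most $\varepsilon R$. Since $\Phi(\varepsilon/2)\le2\Phi(\varepsilon)$, choosing $\ell>4/\eta$ proves (3.1). Every operation used is linear with predetermined coefficients.

Finally, each set $\{\gamma\le c\}$ is a finite union of intervals, so $\gamma(0+)$ exists. The last assertion of the theorem now follows from (1.3) and (3.1). ∎

The same method can select a prescribed fixed point.

**Theorem 3.2.** *Let $T$ be an instance of a nonexpansive scheme with at most $m$ blocks, with $\operatorname{Fix}T\ne\emptyset$. Let $f:H\to H$ be a contraction with coefficient $\varrho<1$, and put $t_k=2^{-k}$. Given $x_0\in H$, obtain $x_k$ from $x_{k-1}$ by $k$ halving steps, each of cost $Q(t_k)$, toward $J_{t_k}f(x_{k-1})$.*

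*Then $x_k$ converges strongly to the unique point $x^*=P_{\operatorname{Fix}T}f(x^*)$, and $\|x_k-Tx_k\|=O(t_k)$. For every $\eta>0$, the first $k$ iterates require at most $K(m,\eta)t_k^{-\eta}\Phi(t_k)$ evaluations of $T$.*

*Proof.* Put $y_k=J_{t_k}f(x_{k-1})$ and $\epsilon_k=\|J_{t_k}f(x^*)-x^*\|$. By Lemma 2.3, $\epsilon_k\to0$. We have

$$
\|y_k-x^*\|\le\varrho\|x_{k-1}-x^*\|+\epsilon_k,\qquad\|x_k-y_k\|\le t_k\|x_{k-1}-y_k\|.
$$

Hence $\|x_k-x^*\|\le(\varrho+2t_k)\|x_{k-1}-x^*\|+2\epsilon_k$, and $x_k\to x^*$. Moreover,

$$
\|Dx_k\|\le t_k\|f(x_{k-1})-y_k\|+2\|x_k-y_k\|=O(t_k).
$$

The count follows from (3.16). ∎

We now return to the system (1.1).

**Corollary 3.3.** *In (1.1), assume that $A,B:H\to H$ are gradients and that a solution exists. Put*

$$
\vartheta_0=\arcsin\sqrt{\frac\lambda{4\alpha}+\frac\mu{4\beta}},\qquad\gamma_0=\frac\pi{2(\pi-\vartheta_0)}<1.
$$

*Then the sequence of Theorem 3.2 converges strongly to a fixed point of $G$. For every $\eta>0$, it reaches residual $\varepsilon$ after $O(\varepsilon^{-\gamma_0-\eta})$ evaluations of $G$. The exponent $\gamma_0$ is optimal for the class in which the two projections in (1.2) are replaced by arbitrary proximal mappings.*

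*Proof.* That class consists of the compositions of four mappings $(1-\theta_j)I+\theta_jR_j$ with gradient blocks, where

$$
(\theta_1,\dots,\theta_4)=\Big(\frac\mu{2\beta},\frac12,\frac\lambda{2\alpha},\frac12\Big).
$$

It suffices to show that $\vartheta(0+)=\vartheta_0$. The characterization in Lemma 2.6 does not depend on the scaling of the blocks.

Parametrize states by $u$ and $d_j=v_j-v_{j+1}$. Then $w=\sum d_j$ and

$$
\theta_js_j=\Big\langle u-\sum_{i<j}d_i-\frac{d_j}{2\theta_j},\,d_j\Big\rangle .
$$

Consequently,

$$
\langle u,w\rangle=\sum_j\theta_js_j+\Theta(d),\qquad\Theta(d)=\sum_{i<j}\langle d_i,d_j\rangle+\sum_j\frac{\|d_j\|^2}{2\theta_j}. \tag{3.17}
$$

With $k_j=\theta_j/(1-\theta_j)$, we have $2\operatorname{Re}\Theta(d)=\|w\|^2+\sum\|d_j\|^2/k_j$.

Let $Z$ be the skew matrix with entries $\operatorname{sgn}(j-i)\sqrt{k_ik_j}$. On tuples with $\sum d_j=0$, the maximum of $|\operatorname{Im}\Theta|/\operatorname{Re}\Theta$ is the norm of the compression of $Z$ to the orthogonal complement of $(\sqrt{k_j})_j$. This space has dimension three, so the squared norm is half the squared Frobenius norm. In terms of the elementary symmetric functions $e_i$ of $k_1,\dots,k_4$, it equals

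$$
e_2-\frac{e_1e_2-e_3}{e_1}=\frac{e_3}{e_1}=\frac{\theta_1+\theta_3}{2-\theta_1-\theta_3}=\tan^2\vartheta_0.
$$

Take a state as in Lemma 2.6 with $\|u\|=1$. By (3.17), $d=O(|a|^{1/2})$. Subtracting $au/4$ from each $d_j$ gives a tuple with zero sum and changes $\Theta$ by $O(|a|^{3/2})$. Thus $\limsup_{t\to0}\vartheta(t)\le\vartheta_0$.

Conversely, take $d^0\in\mathbb C^4$ with zero sum and $|\arg\Theta(d^0)|=\vartheta_0$. In $\mathbb C^2$, put $u=(1,0)$ and $d_j=(\sigma_j,\sqrt\tau\,d^0_j)$. At $\sigma=0$, $\tau=0$, the differential of $(\theta_js_j)_j$ with respect to $\sigma$ is complex conjugation. The implicit function theorem therefore gives a smooth solution $\sigma=O(\tau)$ of the equations $s_j=0$.

Then $a=\sum\sigma_j$ lies in $\Sigma$, and (3.17) gives $\bar a=\tau\Theta(d^0)+O(\tau^2)$. These eigenvalues take all small moduli, which completes the proof. ∎

The next application uses the uniformity of the constant in (3.1).

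**Corollary 3.4.** *Let $\psi_1$ be $\sigma$-strongly convex, $\sigma\ge0$, with $L$-Lipschitz gradient, and let $\psi_2$ be proper, convex and lower semicontinuous. Suppose that $\lambda L\ge2$ and $\lambda\sigma\le1/2$. For the class of Douglas–Rachford mappings*

$$
T=\tfrac12\big[I+(2\operatorname{prox}_{\lambda\psi_2}-I)(2\operatorname{prox}_{\lambda\psi_1}-I)\big],
$$

*the bounds (3.1) hold with $m=2$ and, up to absolute constant factors,*

$$
\Phi(\varepsilon)\asymp\Big[(\varepsilon+\lambda\sigma)\Big(\varepsilon+\frac1{\lambda L}\Big)\Big]^{-1/2}. \tag{3.18}
$$

*If $\sigma>0$, the distance to the fixed point can be halved with $K(\eta)(L/\sigma)^{1/2+\eta}$ evaluations of $T$, uniformly over these step sizes.*

*Proof.* Put $r_1=\frac{\lambda L-1}{\lambda L+1}$, $r_2=\frac{1-\lambda\sigma}{1+\lambda\sigma}$ and $r_*=\max\{r_1,r_2\}$. Recall that $\operatorname{prox}_{\lambda\psi_1}=\nabla(\lambda\psi_1+\frac12\|\cdot\|^2)^*$. By the duality between smoothness and strong convexity, the mappings $Y=2\operatorname{prox}_{\lambda\psi_1}-I$ are exactly

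$$
Y=\tfrac{r_2-r_1}2I+\tfrac{r_1+r_2}2R_1,
$$

with $R_1$ a nonexpansive gradient. Thus the class is a nonexpansive scheme with two blocks.

In a linear instance, $-r_1I\le Y\le r_2I$. Suppose that $R_2Yu=zu$ with $\|u\|=1$ and $z$ not real. Since $\langle R_2Yu,Yu\rangle$ is real, we have $\langle Yu,u\rangle=0$. The inequality $(r_2I-Y)(r_1I+Y)\ge0$ then gives $|z|^2\le\|Yu\|^2\le r_1r_2$.

Conversely, take $Y=\operatorname{diag}(r_2,-r_1)$ and a unit vector with $\langle Yu,u\rangle=0$. Then $\|Yu\|^2=r_1r_2$, and an admissible $R_2$ sends $Yu$ to $zu$ for any $|z|^2\le r_1r_2$. The real eigenvalues of $R_2Y$ fill $[-r_*,r_*]$. Hence

$$
\Sigma=[\delta,1-\delta]\cup\big\{|a-\tfrac12|^2\le\tfrac14r_1r_2\big\},\qquad\delta=\tfrac12(1-r_*).
$$

Put $\Delta=(1-r_1r_2)/4$. On $[\delta,1-\delta]$ we have $\cos\vartheta(t)=\min\{1,t+\Delta/t\}$. Therefore $\gamma=0$ for $t<\delta$, $\gamma=1/2$ for $\delta\le t\le\Delta$, and $\gamma=1-O(t+\Delta/t)$ for $\Delta\le t\le1$. The numbers $\delta$ and $\Delta$ are comparable to the minimum and the maximum of $\lambda\sigma$ and $1/(\lambda L)$. Integration gives (3.18).

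If $\sigma>0$, then $T$ is a contraction with coefficient $1-\delta$, and $1/\delta=O(L/\sigma)$. Apply (3.1) with $\varepsilon=\delta/2$. ∎

Without acceleration, halving the distance takes on the order of $\max\{\lambda L,1/(\lambda\sigma)\}$ steps in the worst case [28]. This is of order $L/\sigma$ at the ends of the range of step sizes. For quadratic problems, Zhang and White [18] showed that Krylov acceleration removes this sensitivity to the parameter.

**Remark 3.5.** Consider the common-solution problem of [2], with $A$, $B$ and the nonexpansive mappings $T_i$ defined on $H$. Let $T_r$ be the equilibrium resolvent, and let $w_i>0$ sum to one. The mapping

$$
T=\tfrac12\Big(I+\sum_iw_iT_i\Big)\,G\,T_r
$$

is an instance of a six-block scheme, provided the whole series counts as one block. If the common solution set is nonempty, it equals $\operatorname{Fix}T$ [26]. Theorem 3.2 then yields the limit considered in [2], for every contraction coefficient below one. If the $T_i$ are unrestricted, then $\Sigma$ contains the disc $|a-\frac12|\le\frac12$ and $\gamma(0+)=1$. In that case no deterministic method improves on Halpern's exponent.

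**Remark 3.6.** Theorem 3.1 counts evaluations of $T$ only. It does not count storage or arithmetic, and $K(m,\eta)$ may be very large. Whether $\varepsilon^{-\eta}$ can be replaced by a logarithmic factor is not settled here. The upper bound also applies when several blocks use the same data. The lower bound requires independent blocks and does not cover methods that evaluate the blocks separately.
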